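\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Sharp approximation rates for Lipschitz generators\\ in every latent dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can a $K$-Lipschitz generator with $k$ latent variables approximate an arbitrary distribution? St\'ephanovitch, Tanielian, Cadre, Klutchnikoff and Biau \cite{STCKB} analyzed the case $k=1$. We determine the worst-case error for every $k$. On a $d$-dimensional support, the Wasserstein-1 error is of exact order $1/K$ if $k\ge d/2$, and $K^{-k/(d-k)}$ if $k\le d/2$. For the Wasserstein-2 distance the transition is at $k=d/3$. The proof rests on Lipschitz approximation of discontinuous transport maps and on isoperimetric inequalities.

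Two further results have dimension-free constants. A normalizing flow with bi-Lipschitz constant $3\sqrt d/\eps$ comes within $\eps$ of any distribution on the unit ball of $\R^d$, and this order is optimal. When the latent dimension is unrestricted, the coefficient of $1/K$ is given, for every compact support and up to a universal factor, by a majorizing measure functional.
\end{abstract}

\section{Introduction}

This paper determines how large the Lipschitz constant of a generator must be if it is to reproduce an arbitrary distribution to a prescribed accuracy in the Wasserstein distance.

Generative adversarial networks and normalizing flows produce samples of the form $G(Z)$, with $Z$ a Gaussian or uniform vector in $\R^k$. One wants $\Lip G$ to be moderate, and for a flow also $\Lip G^{-1}$, because large constants make training and numerical inversion unstable \cite{Beh21}. Many targets then cannot be generated exactly. If the target has separated modes, for example, the generator must put mass in the gaps between them.

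Earlier work has mostly studied this obstruction. Tanielian et al.\ \cite{Tan20} and Salmona et al.\ \cite{Sal22} derived lower bounds on the error from Gaussian isoperimetry, and Tam et al.\ \cite{Tam26} obtained lower bounds on the Jacobian of the generator. Issenhuth et al.\ \cite{Iss23} related the best generators for $m\le k+1$ modes to simplicial partitions of the latent space. Cornish et al.\ \cite{Cor20} proved that the bi-Lipschitz constant of a flow must diverge when the target has the wrong topology.

On the constructive side, space-filling generators approximate distributions of higher dimension than their latent space \cite{BT18,YLW22,Wan25}, and their cost is usually measured by network size. The closest work to ours is \cite{STCKB}. For $k=1$, it links the best $K$-Lipschitz generator for a finite sample to paths minimizing the sum of squared edge lengths, and it derives convergence rates when $K$ grows with the sample size. The analysis depends on the latent space being an interval.

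To our knowledge, matching upper and lower bounds for arbitrary targets have not been available for $k\ge2$. We address three questions.
\begin{itemize}
\item \textbf{Invertibility:} How badly conditioned must a normalizing flow be to reach accuracy $\eps$ on the unit ball of $\R^d$? Smoothing the target with a Gaussian and using the heat flow map \cite{MS23} gives the bound $\Lip G\le\exp(Cd/\eps^2)$.
\item \textbf{Geometry:} Which property of the support decides the error, when there may be modes at many scales?
\item \textbf{Latent dimension:} What is the best error for given $k$ and $K$, and from which $k$ on do further latent variables stop improving the rate?
\end{itemize}

The first question is answered in Theorem \ref{thm:flow}: the optimal bi-Lipschitz constant is of order $\sqrt d/\eps$. It follows that $\Theta(\log(d/\eps))$ invertible residual blocks \cite{Beh19} are necessary and sufficient. Depth bounds for such flows were previously obtained in maximum mean discrepancy \cite{KC21}.

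The second is answered in Theorem \ref{thm:mm} by a functional of Fernique--Talagrand type.

The third is answered by the main result, Theorem \ref{thm:main}. In $W_1$, half the dimension of the data already gives the best possible rate in $K$, with no logarithmic loss at $k=d/2$. As a consequence we find the smallest order of $K$ for which a Wasserstein GAN is minimax optimal. The lower bounds start from section \ref{sec:lower}, and the construction for the main result is in section \ref{sec:approx}.

\section{Push-forward generative models}

Let $\gamma_k$ be the standard Gaussian measure on $\R^k$, $\varphi_k$ its density, and $U_k$ the uniform measure on $[0,1]^k$. Norms are Euclidean and balls $B(x,r)$ are closed. We write $W_p$, $1\le p<\infty$, for the Wasserstein distance. For a compact set $X\subset\R^D$ with set of probability measures $\mathcal P(X)$, define
\[
e_p(X;k,K)=\sup_{\mu\in\mathcal P(X)}\ \inf\bigl\{W_p(G_\sharp\gamma_k,\mu)\;:\;G:\R^k\to\R^D,\ \Lip G\le K\bigr\}.
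\]
This is nonincreasing in $k$ and $K$. We write $k=\infty$ when the infimum also runs over all finite latent dimensions. The infimum is a $1$-Lipschitz function of $\mu$ with respect to $W_p$. Upper bounds therefore only need to be proved for finitely supported $\mu$.

We use the following known results.
\begin{enumerate}
\item[(F1)] \emph{Brenier's theorem} \cite{Bre91}. Let $\lambda$ be $\gamma_k$ or $U_k$. Every compactly supported probability measure on $\R^k$ equals $(\nabla\Psi)_\sharp\lambda$ for a convex $\Psi:\R^k\to\R$. In particular, given distinct points $y_1,\dots,y_m$ and positive weights $\pi_i$ with sum $1$, there are numbers $a_i$ such that, for $z\sim\lambda$, the index $i$ maximizes $\langle z,y_i\rangle+a_i$ with probability $\pi_i$.
\item[(F2)] \emph{Kirszbraun's theorem.} A $K$-Lipschitz map from a subset of $\R^k$ to $\R^D$ has a $K$-Lipschitz extension to $\R^k$.
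\item[(F3)] \emph{Gaussian isoperimetry}, in coarea form (see \cite{Led96}). For Lipschitz $f:\R^k\to[0,1]$,
\[
\int|\nabla f|\,d\gamma_k\ge\int_0^1 I(\gamma_k\{f>t\})\,dt .
\]
The function $I\ge0$ is independent of $k$ and continuous on $[0,1]$, and $I(a)\ge c\,a\sqrt{\log(1/a)}$ for $0<a\le 3/4$.
\item[(F4)] \emph{The ultrametric skeleton theorem} of Mendel and Naor \cite{MN13}. There is a universal $A\ge1$ with the following property. For every probability measure $\nu$ on a finite set $F\subset\R^D$, there are a probability measure $\mu$ with support $S\subset F$ and an ultrametric $\rho$ on $S$ such that $|x-y|\le\rho(x,y)\le A|x-y|$ on $S$, and
\[
\mu(B(x,h))\le\nu(B(x,Ah))^{1/2}\qquad(x\in F,\ h\ge0).
\]
\end{enumerate}

\section{Lipschitz generators and their unavoidable error}\label{sec:lower}

A generator for $m$ separated modes divides the latent space into $m$ cells, and it misplaces the mass near their boundaries. The total boundary measure is at least of order
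\[
S_k(m)=\sqrt{k\,(m^{2/k}-1)}\ \ge\ \sqrt{2\log m}.
\]

\begin{proposition}[Error for separated modes]\label{prop:lower}
Let $\mu$ be uniform on $m\ge2$ points $x_1,\dots,x_m\in\R^D$ at mutual distance at least $h$. Every $K$-Lipschitz map $G:\R^k\to\R^D$ satisfies
\[
W_p(G_\sharp\gamma_k,\mu)\ge c\,h\,\min\Bigl\{1,\frac{h\,S_k(m)}{K}\Bigr\}^{1/p},
\]
where $c>0$ is universal.
\end{proposition}

The use of (F3) below follows \cite{Tan20,Sal22}. The dependence on $k$ comes from the Euclidean Sobolev inequality.

\begin{proof}[\bf Proof]
Write $W=W_p(G_\sharp\gamma_k,\mu)$. We may assume $W\le h/48$. Choose $Z\sim\gamma_k$ and $\xi\sim\mu$ with $\E|G(Z)-\xi|^p=W^p$. Let $f_i$ equal $1$ where $|G-x_i|\le h/4$, equal $0$ where $|G-x_i|\ge h/2$, and be affine in $|G-x_i|$ in between. The sets $\{f_i>0\}$ are disjoint, and $\nabla f_i=0$ almost everywhere outside $\{0<f_i<1\}$. On that set, $G$ is farther than $h/4$ from all $m$ points. Hence
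\begin{equation}\label{eq:P}
P:=\sum_i\int|\nabla f_i|\,d\gamma_k\le\frac{4K}{h}\Bigl(\frac{4W}{h}\Bigr)^p .
\end{equation}
It suffices to show $P\ge cS_k(m)$.

Let $B=\{|z|^2\le12k\}$. By Markov's inequality, each of the events $Z\notin B$ and $|G(Z)-\xi|>h/4$ has probability at most $1/12$. Therefore
\[
\sum_i\Bigl(\frac1m-\gamma_k(B\cap\{f_i=1\})\Bigr)_+\le\frac16,\qquad
\sum_i\Bigl(\gamma_k\{f_i>0\}-\frac1m\Bigr)_+\le\frac1{12}.
\]
So at least $m/2$ indices satisfy both $\gamma_k(B\cap\{f_i=1\})\ge1/(2m)$ and $\gamma_k\{f_i>0\}\le3/(2m)$. Applying (F3) to these indices gives $P\ge c\sqrt{\log m}$.

Next we use the Sobolev inequality $\|\nabla g\|_{L^1}\ge k\,\omega_k^{1/k}\|g\|_{L^{k/(k-1)}}$. Here $\omega_k$ is the volume of the unit ball, so $k\omega_k^{1/k}\ge2\sqrt k$. Take $g=f_i\varphi_k$ for one of the same indices. Since $\varphi_k^{1/k}\ge e^{-6}/\sqrt{2\pi}$ on $B$,
\[
\int\bigl(|\nabla f_i|+|z|f_i\bigr)\,d\gamma_k\ge c\sqrt k\,(2m)^{-(1-1/k)} .
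\]
Summing, and using $\sum_if_i\le1$ and $\E|Z|\le\sqrt k$, we get $P\ge\sqrt k\,(c_1m^{1/k}-1)$ with $c_1>0$ universal. If $m^{1/k}\ge2/c_1$, this is at least $c_1S_k(m)/2$. Otherwise $S_k(m)^2\le 2m^{2/k}\log m\le C\log m$, and the first bound on $P$ applies.
\end{proof}

\section{Lipschitz approximation of transport maps}\label{sec:approx}

We first represent the data points by points of the latent cube. A \emph{$V$-placement} of a finite set $F\subset\R^D$ is a family of points $y_x\in[0,1]^k$, $x\in F$, with
\begin{equation}\label{eq:place}
|x-x'|^{p+1}\le V\,|y_x-y_{x'}|\qquad(x,x'\in F).
\end{equation}
For $k=p=1$, a placement orders $F$ along a path whose squared edge lengths sum to at most $V$. Placements thus take over the role of the paths in \cite{STCKB}.

\begin{proposition}[From placements to generators]\label{prop:place}
Suppose $F$ has a $V$-placement. For every $\mu\in\mathcal P(F)$ and $K>0$ there is a $K$-Lipschitz map $G:\R^k\to\R^D$ with
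\[
W_p(G_\sharp U_k,\mu)^p\le C\,V/K,
\]
where $C$ depends only on $k$ and $p$.
\end{proposition}

We start from an exact, discontinuous generator and repair it on a family of balls of varying size. Coverings of this kind are familiar from Lipschitz truncation \cite{KK13}. Estimates similar to \eqref{eq:osc} below are used in \cite{CDM}.

\begin{proof}[\bf Proof]
We may assume that $F$ is the support of $\mu$. If $K\le\diam F$, a constant generator suffices, because $(\diam F)^{p+1}\le\sqrt k\,V$. So let $K>\diam F$.

\emph{Step 1: an exact generator.} By (F1) there are numbers $a_x$ such that the maximizer $T(u)\in F$ in
\[
\Psi(u)=\max_{x\in F}\bigl(\langle u,y_x\rangle+a_x\bigr),\qquad u\in\R^k,
\]
satisfies $T_\sharp U_k=\mu$. Ties are broken by a fixed order. The vector $y_{T(u)}$ is a subgradient of $\Psi$ at $u$, and the distributional Laplacian $\sigma=\Delta\Psi$ is a nonnegative measure. We claim that
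\begin{equation}\label{eq:osc}
|y_{T(v)}-y_{T(u)}|\le C\,r^{1-k}\sigma(B(u,4r))\qquad\text{if }|v-u|\le r .
\end{equation}

Put $\psi(v)=\Psi(v)-\Psi(u)-\langle y_{T(u)},v-u\rangle\ge0$. Let $m(t)$ be the mean of $\psi$ over the sphere of radius $t$ about $u$. The function $m$ is convex and nondecreasing, and $m(0)=0$. The divergence theorem gives
\[
m'(t)=c_kt^{1-k}\sigma(B(u,t))\qquad\text{for almost every }t.
\]
Since $m(t)\le tm'(t)$, letting $t\uparrow4r$ yields $m(4r)\le Cr^{2-k}\sigma(B(u,4r))$. For $v\in B(u,2r)$, convexity bounds $\psi(v)$ by the mean of $\psi$ over $B(v,2r)\subset B(u,4r)$, and hence by $2^km(4r)$. Every subgradient of $\psi$ at a point of $B(u,r)$ has norm at most $r^{-1}\sup_{B(u,2r)}\psi$. This proves \eqref{eq:osc}. As $\psi$ is $\sqrt k$-Lipschitz, the formula for $m'$ also gives $\sigma([-4,5]^k)\le C$.

\emph{Step 2: the scale at which $T$ is not Lipschitz.} For $u\in[0,1]^k$ let
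\[
r(u)=\frac1K\max\bigl\{|T(v)-T(u)|\;:\;v\in[0,1]^k,\ |T(v)-T(u)|\ge K|v-u|\bigr\}.
\]
The maximum exists because $T$ takes finitely many values and $v=u$ is admissible. We have $0\le r(u)\le1$ and
\begin{equation}\label{eq:almost}
|T(v)-T(u)|\le K\max\{r(u),|v-u|\}\qquad(u,v\in[0,1]^k).
\end{equation}
If $r=r(u)>0$, then some $v$ with $|v-u|\le r$ satisfies $|T(v)-T(u)|=Kr$. By \eqref{eq:place} and \eqref{eq:osc},
\begin{equation}\label{eq:charge}
r^k(Kr)^p\le\frac{CV}{K}\,\sigma(B(u,4r)).
\end{equation}

\emph{Step 3: the repair.} By Vitali's covering lemma there are points $u_i$, with $r_i=r(u_i)>0$, such that the balls $B(u_i,4r_i)$ are disjoint and the balls $B(u_i,20r_i)$ cover $\{r>0\}$. By \eqref{eq:almost}, $T$ is $K$-Lipschitz on $\{r=0\}\cup\{u_i\}_i$. Let $G$ be an extension of this restriction, as in (F2). Then $G=T$ on $\{r=0\}$. On $B(u_i,20r_i)\cap[0,1]^k$, both $G$ and $T$ are within $20Kr_i$ of $T(u_i)$. By \eqref{eq:charge} and disjointness,
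\[
\int|G-T|^p\,dU_k\le C\sum_ir_i^k(Kr_i)^p\le\frac{CV}{K}\,\sigma([-4,5]^k)\le\frac{CV}{K}.\qedhere
\]
\end{proof}

\subsection{Placements of a grid}

\begin{lemma}\label{lem:grid}
Let $J\ge1$ be an integer and $\delta=2^{-kJ}$. The grid $F=\delta\mathbb Z^d\cap[0,1)^d$ has a $V$-placement in $[0,1]^k$ with
\[
V\le C(k,d,p)\cdot
\begin{cases}
1&\text{if }(p+1)k>d,\\
1&\text{if }(p+1)k=d\text{ and $p$ is an integer},\\
J&\text{if }(p+1)k=d,\\
\delta^{\,p+1-d/k}&\text{if }(p+1)k<d.
\end{cases}
\]
\end{lemma}

\begin{proof}[\bf Proof]
For $0\le j\le J$, divide $[0,1)^d$ into cells of side $2^{-kj}$, called the cells of level $j$. A cell of level $j<J$ has $(2^d)^k$ children. Define
\[
L_J=0,\qquad L_j=2^d\bigl(L_{j+1}+2^{-kj(p+1)}\bigr).
\]
Assign to each cell of level $j$ a cube in $\R^k$ of side $L_j$. Inside this cube, arrange the cubes of its children in a $2^d\times\dots\times2^d$ array with gaps $2^{-kj(p+1)}$. Each cell of level $J$ contains one grid point and is assigned a single point of $\R^k$.

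If the smallest cell containing $x\ne x'$ has level $j$, then $|x-x'|\le\sqrt d\,2^{-kj}$, and the assigned points are at least $2^{-kj(p+1)}$ apart. Dividing by $L_0$ gives a placement with
\[
V=d^{(p+1)/2}L_0,\qquad L_0=2^d\sum_{j<J}2^{j(d-(p+1)k)}.
\]
This proves the first, third and fourth bounds.

For the second we use a space-filling curve, as in the classical bound for tours with power-weighted edges (see \cite{Ste97}). There is a surjection $P:[0,1]\to[0,1]^{p+1}$ with $|P(t)-P(t')|^{p+1}\le C|t-t'|$ \cite{Mil80}. The product of $k$ copies of $P$ maps $[0,1]^k$ onto $[0,1]^d$ and satisfies the same inequality with another constant. Let $y_x$ be any preimage of $x$.
\end{proof}

\section{Theoretical results}

We first treat large latent dimensions, where the constants can be made independent of the dimension. We then turn to arbitrary $k$.

\subsection{Invertible generators}

Let $B^d$ be the unit ball of $\R^d$. For $X\subset\R^d$ and $Z\sim\gamma_d$, let $w(X)=\E\sup_{x\in X}\langle Z,x\rangle$ be the Gaussian width. A \emph{residual block} is a map $\mathrm{id}+g$ on $\R^d$ with $\Lip g\le1/2$.

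\begin{theorem}[Optimal conditioning of normalizing flows]\label{thm:flow}
There are universal constants $c,C>0$ such that the following hold.

\smallskip\noindent
{\rm a)} Let $X\subset\R^d$ be compact and contained in $B(0,R)$, $R>0$. For every $\mu\in\mathcal P(X)$ and $K>0$, there is a smooth convex function whose gradient $G$ is $K$-Lipschitz and satisfies
\[
W_p(G_\sharp\gamma_d,\mu)^p\le(2R)^{p-1}\,\frac{R\,w(X)}{K}.
\]
{\rm b)} For all $d\le k\le\infty$, $p\ge1$ and $K>0$,
\[
c\,\min\{1,\sqrt d/K\}^{1/p}\le e_p(B^d;k,K)\le2\min\{1,\sqrt d/K\}^{1/p}.
\]
{\rm c)} For every $\mu\in\mathcal P(B^d)$ and $0<\eps\le1$ there is a smooth diffeomorphism $G$ of $\R^d$ with
\[
W_1(G_\sharp\gamma_d,\mu)\le\eps,\qquad \Lip G\le\frac{3\sqrt d}{\eps},\qquad\Lip G^{-1}\le\frac{3\sqrt d}{\eps}.
\]
It is a composition of at most $C\log(2d/\eps)$ residual blocks. For $\eps<c$, the two Lipschitz bounds and the number of blocks are each optimal in the worst case, up to a universal factor.
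\end{theorem}

The generator is a smoothed Brenier map. Smooth, strongly convex potentials were proposed as a regularization of optimal transport in \cite{Pat20}. The error estimate uses the rotation argument of Maurey and Pisier \cite{Pis86}; see also \cite{Led96}.

\begin{proof}[\bf Proof]
a) Let $T$ be the Brenier map from $\gamma_d$ to $\mu$, and let $Z,Z'\sim\gamma_d$ be independent. For $0<\theta<\pi/2$ put
\[
T_\theta(z)=\E\,T(z\cos\theta+Z'\sin\theta).
\]
This is the gradient of a smooth convex function, and it takes values in the convex hull of $X$. Its derivative is
\[
DT_\theta(z)=\cot\theta\;\E\bigl[T(z\cos\theta+Z'\sin\theta)\,Z'^{\top}\bigr],
\]
so $\Lip T_\theta\le R\cot\theta$. Since $DT_\theta$ is positive semidefinite, Gaussian integration by parts gives
\begin{equation}\label{eq:BV}
\E\|DT_\theta(Z)\|_{\rm HS}\le\E\tr DT_\theta(Z)=\E\langle Z,T_\theta(Z)\rangle\le w(X).
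\end{equation}

Let $Z_t=Z\cos t+Z'\sin t$. For each $t$, the vectors $Z_t$ and $\dot Z_t$ are independent standard Gaussians. Hence, for $0<\eta<\pi/2$, \eqref{eq:BV} implies
\[
\E|T_\eta(Z_\theta)-T_\eta(Z)|\le\int_0^\theta\E|DT_\eta(Z_t)\dot Z_t|\,dt\le\theta\,w(X).
\]
As $\eta\to0$ we have $T_\eta\to T$ in $L^1(\gamma_d)$, so the same bound holds for $T$. Jensen's inequality gives $\E|T_\theta(Z)-T(Z)|\le\theta w(X)$. Take $G=T_\theta$ with $\theta=\arctan(R/K)\le R/K$, and use $|G-T|\le2R$.

b) The upper bound follows from a) and $w(B^d)\le\sqrt d$, or from $G=0$ when $K\le\sqrt d$. For the lower bound, a maximal $\frac12$-separated subset of $B^d$ has at least $2^d$ points, by comparison of volumes. Apply Proposition \ref{prop:lower} to this set.

c) Take the map from a) with $K=2\sqrt d/\eps$, add $\eps z/(2\sqrt d)$ to it, and call the result $G$. Each of the two steps contributes at most $\eps/2$ to the error. The matrix $DG$ is symmetric with spectrum in $[1/L,L]$, where $L=3\sqrt d/\eps$. So $G$ is a diffeomorphism with the stated Lipschitz bounds.

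The maps $G_t=(1-t)\,\mathrm{id}+tG$, $0\le t\le1$, are diffeomorphisms too. The derivative of $G_{t'}\circ G_t^{-1}$ is symmetric, with eigenvalues of the form
\begin{equation}\label{eq:eig}
\frac{1-t'+t'\lambda}{1-t+t\lambda},\qquad \lambda\in[1/L,L].
\end{equation}
Let $J$ be the least integer with $(3/2)^J\ge2L$. Use the times $0,t_{-J},\dots,t_J,1$, where $t_j/(1-t_j)=(3/2)^j$. For consecutive $t_j$, both $t'/t$ and $(1-t')/(1-t)$ lie in $[2/3,3/2]$, and hence so does \eqref{eq:eig}. In the first and last steps, \eqref{eq:eig} lies in $[1/2,3/2]$, because $t_{-J}=1-t_J\le1/(2L)$ and $L\ge3$. Thus $G$ is a composition of $2J+2$ residual blocks.

For small $\eps$, part b) shows that some target requires $\Lip G\ge c\sqrt d/\eps$. A composition of $N$ blocks has Lipschitz constant at most $(3/2)^N$, so this target also requires $N\ge c\log(2d/\eps)$. For the target $\delta_0$ we have
\[
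2\eps\ge\E|G(Z)-G(Z')|\ge\frac{\E|Z-Z'|}{\Lip G^{-1}},
\]
which forces $\Lip G^{-1}\ge c\sqrt d/\eps$.
\end{proof}

\subsection{Arbitrary supports}

For a finite set $F\subset\R^D$, a measure $\nu\in\mathcal P(F)$ and $x\in F$, put
\[
H_\nu(x)=\int_0^\infty h^p\sqrt{\log\frac1{\nu(B(x,h))}}\;dh,\qquad
g_p(F)=\inf_{\nu\in\mathcal P(F)}\max_{x\in F}H_\nu(x).
\]
Let $\Gamma_p(X)$ be the supremum of $g_p(F)$ over the finite subsets $F$ of $X$. Without the weight $h^p$, this is the majorizing measure functional that governs suprema of Gaussian processes \cite{Tal96}.

\begin{theorem}[Characterization by majorizing measures]\label{thm:mm}
There are constants $c,C>0$, depending only on $p$, such that every compact set $X\subset\R^D$ satisfies
\[
c\,\Gamma_p(X)\le\liminf_{K\to\infty}K\,e_p(X;\infty,K)^p\le\sup_{K>0}K\,e_p(X;\infty,K)^p\le C\,\Gamma_p(X).
\]
\end{theorem}

The upper bound needs the following estimate, a variant of the anti-concentration bound for Gaussian maxima in \cite{CCK15}.

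\begin{lemma}\label{lem:margin}
Let $Z_i$ be independent standard Gaussians indexed by a finite set of positive integers, and let $a_i\in\R$. Let $i^*$ maximize $Z_i+a_i$. Let $M$ be the gap between the two largest of these values, with $M=\infty$ if there is only one index. Then, for $t>0$,
\[
\PP(M<t)\le C\,t\;\E\sqrt{\log(2i^*)} .
\]
\end{lemma}

\begin{proof}[\bf Proof]
Assume there are at least two indices. The variable $\tau_i=\max_{l\ne i}(Z_l+a_l)-a_i$ is independent of $Z_i$. For every real $\tau$, the standard bound on Mills' ratio gives $\varphi_1(\tau_+)\le(1+\tau_+)\PP(Z_i>\tau)$. Hence
\[
\PP(i^*=i,\ M<t)=\PP(\tau_i<Z_i<\tau_i+t)\le t\,\E\varphi_1((\tau_i)_+)\le t\,\E\bigl[(1+|Z_i|)\mathbf 1_{\{i^*=i\}}\bigr].
\]
Sum over $i$. With $b_i=2\sqrt{\log(2i)}$ we have $\E|Z_{i^*}|\le\E b_{i^*}+\sum_i\E(|Z_i|-b_i)_+$, and the last sum is at most $\sum_i(2i)^{-2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:mm}]
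Throughout, $F\subset X$ is finite with at least two points, and $h_j=2^{-j}\diam F$.

\emph{Upper bound, step 1: labels.} Let $\mu$ have support $F$, and let $\nu\in\mathcal P(F)$ have full support. Choose $J\ge1$ such that $4h_J$ is less than the smallest distance in $F$. For each $1\le j\le J$ we label $F$ by the usual greedy procedure \cite{Tal96}. At stage $i=1,2,\dots$, choose an unlabelled point $y_i$ maximizing $\nu(B(y_i,h_j))$, and give the label $i$ to all unlabelled points of $B(y_i,2h_j)$. Write $\ell_j(x)$ for the label of $x$.

Points with the same label are within distance $4h_j$. The balls $B(y_i,h_j)$ are disjoint, and those with $i\le\ell_j(x)$ have mass at least $\nu(B(x,h_j))$. Hence $\ell_j(x)\le1/\nu(B(x,h_j))$, and
\begin{equation}\label{eq:labels}
\sum_{j=1}^Jh_j^{p+1}\sqrt{\log(2\ell_j(x))}\le C\bigl(h_0^{p+1}+H_\nu(x)\bigr)\le C\max_FH_\nu .
\end{equation}
The last inequality holds because, of two points at distance $h_0$, one satisfies $\nu(B(x,h_0/3))\le1/2$.

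\emph{Step 2: an exact generator.} A \emph{node} of level $j$ is a class of points sharing the labels $\ell_1,\dots,\ell_j$. The node of level $0$ is $F$. Nodes of level $j$ have diameter at most $4h_j$, so those of level $J$ are single points.

Give each node $v$ of level $j-1$, $1\le j\le J$, its own block of latent coordinates, with one coordinate for each value of $\ell_j$ on $v$. By (F1), applied to the standard basis vectors, there are shifts for which the largest shifted coordinate selects a child of $v$ with its conditional probability under $\mu$. Ties are broken by the smallest label. Following these selections from the root defines nodes $v_0(z)\supset\dots\supset v_J(z)=\{T(z)\}$. For Gaussian $Z$, the point $T(Z)$ has law $\mu$.

Let $M_j(z)$ be the gap between the two largest shifted coordinates in the block of $v_{j-1}(z)$. This node is determined by the blocks of earlier levels. Lemma \ref{lem:margin}, applied conditionally on it, gives
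\begin{equation}\label{eq:margin}
\PP(M_j(Z)<t)\le Ct\int\sqrt{\log(2\ell_j)}\,d\mu .
\end{equation}

\emph{Step 3: the Lipschitz generator.} Choose a point $x_v$ in each node $v$. Let $P_z:[0,\infty)\to\R^D$ be the piecewise affine path with $P_z(0)=T(z)$ and $P_z(h_j)=x_{v_{j-1}(z)}$ for $1\le j\le J$, constant on $[h_1,\infty)$. By the diameter bound, it is $16$-Lipschitz.

Set $\rho(z,z')=h_j$ if $j$ is the first level with $v_j(z)\ne v_j(z')$, and $\rho(z,z')=0$ if there is no such level. Then $\rho$ satisfies the ultrametric inequality, and $P_z=P_{z'}$ on $[\rho(z,z'),\infty)$. With $\kappa=K/48$, define
\[
t(z)=\sup_{z'}\bigl(\rho(z,z')-\kappa|z-z'|\bigr)\ge0,\qquad G(z)=P_z(t(z)).
\]

Fix $z,z'$, and write $r=\rho(z,z')$ and $\delta=\kappa|z-z'|$. The definition of $t$ and the ultrametric inequality give
\[
r-\delta\le t(z)\le\max\{r,\,t(z')+\delta\},
\]
and the same holds with $z$ and $z'$ exchanged. Put $s=\max\{t(z),r\}$ and $s'=\max\{t(z'),r\}$. Then $|t(z)-s|$, $|s-s'|$ and $|s'-t(z')|$ are all at most $\delta$. Since $P_z(s)=P_{z'}(s)$, we get $|G(z)-G(z')|\le48\delta$. So $G$ is $K$-Lipschitz.

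If $\rho(z,z')=h_j$, the two points make different selections in the block of $v_{j-1}(z)$, and so $M_j(z)\le2|z-z'|$. Therefore
\[
|G(z)-T(z)|^p\le16^p\,t(z)^p\le16^p\sum_{j=1}^Jh_j^p\,\mathbf 1_{\{M_j(z)<2h_j/\kappa\}}.
\]
By \eqref{eq:margin} and \eqref{eq:labels}, $\E|G(Z)-T(Z)|^p\le CK^{-1}\max_FH_\nu$. Taking the infimum over $\nu$ proves the upper bound.

\emph{Lower bound, step 1: a hard target.} As in \cite{MN13}, we first find $\nu\in\mathcal P(F)$ for which $H_\nu$ is constant. Send $\nu$ to the probability vector proportional to $(1/(1+H_\nu(x)))_{x\in F}$. This is a continuous self-map of the simplex. It maps every face into itself, since $H_\nu(x)=\infty$ exactly when $\nu(\{x\})=0$. Such a map is onto, by Brouwer's theorem. For a preimage $\nu$ of the uniform vector, $H_\nu$ is constant, and hence $H_\nu\ge g_p(F)$ on all of $F$.

Apply (F4) to $\nu$, obtaining $\mu$, $S$ and an ultrametric $\rho$. Then
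\begin{equation}\label{eq:hard}
H_\mu(x)\ge2^{-1/2}A^{-(p+1)}g_p(F)\qquad(x\in S).
\end{equation}

\emph{Step 2: isoperimetry at all scales.} Let $G$ be $K$-Lipschitz on some $\R^k$, and put $W=W_p(G_\sharp\gamma_k,\mu)$. Let $\mathcal Q_j$ be the partition of $S$ into the classes of the relation $\rho\le h_j$, and put $r_j=h_j/(4A)$. The classes have diameter at most $h_j$ and mutual distance greater than $4r_j$.

For $Q\in\mathcal Q_j$, let $f_{j,Q}$ equal $1$ where $\dist(G,Q)\le r_j$, equal $0$ where $\dist(G,Q)\ge2r_j$, and be affine in this distance in between. Almost everywhere,
\[
\sum_{Q\in\mathcal Q_j}|\nabla f_{j,Q}|\le\frac K{r_j}\,\mathbf 1_{\{r_j<\dist(G,S)<2r_j\}}.
\]
The sets on the right are disjoint for different $j$. Since $W^p\ge\int\dist(G,S)^p\,d\gamma_k$, it follows that for every $J$,
\[
KW^p\ge\sum_{j=1}^Jr_j^{p+1}\sum_{Q\in\mathcal Q_j}\int|\nabla f_{j,Q}|\,d\gamma_k .
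\]

By Markov's inequality for an optimal coupling, $|\gamma_k\{f_{j,Q}>t\}-\mu(Q)|\le W/r_j$ for $0<t<1$. By (F3), there is thus a $w_0>0$ such that $W\le w_0$ implies $\int|\nabla f_{j,Q}|\,d\gamma_k\ge I(\mu(Q))/2$ for all $j\le J$ and $Q\in\mathcal Q_j$. The number $w_0$ does not depend on $k$, $K$ or $G$. If instead $W>w_0$, then $KW^p\ge Kw_0^p$, which tends to infinity with $K$.

Let $\Lambda$ be the lower limit in the theorem. Letting $K\to\infty$ and then $J\to\infty$, we obtain
\[
\Lambda\ge c\sum_{j\ge1}h_j^{p+1}\sum_{Q\in\mathcal Q_j}I(\mu(Q)).
\]
At most one class of $\mathcal Q_j$ has mass above $3/4$, and the class of $x$ lies in $B(x,h_j)$. So the inner sum is at least
\[
c\Bigl(\int\sqrt{\log\frac1{\mu(B(x,h_j))}}\;d\mu(x)-1\Bigr).
\]
Comparing the sum over $j$ with the integral defining $H_\mu$, and using \eqref{eq:hard}, gives $\Lambda\ge c\,g_p(F)-Ch_0^{p+1}$. Proposition \ref{prop:lower} with $m=2$ gives $\Lambda\ge c\,h_0^{p+1}$. Together these imply $\Lambda\ge c\,g_p(F)$. Take the supremum over $F$.
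\end{proof}

\subsection{Main result}

We now allow any latent dimension. Call a compact set $X\subset\R^D$ a \emph{$d$-dimensional support} if it is contained in a Lipschitz image of $[0,1]^d$ and has positive $d$-dimensional Hausdorff measure. Examples are $d$-dimensional cubes, balls and compact $C^1$ submanifolds.

\begin{theorem}[Sharp rate in every latent dimension]\label{thm:main}
Let $X$ be a $d$-dimensional support, $k\ge1$ and $p\ge1$. If $(p+1)k=d$, assume that $p$ is an integer. Then, for all $K\ge1$,
\[
e_p(X;k,K)\asymp
\begin{cases}
K^{-1/p}&\text{if }k\ge d/(p+1),\\[2pt]
K^{-k/(d-k)}&\text{if }k\le d/(p+1),
\end{cases}
\]
with constants depending on $X$, $k$ and $p$. The same holds with the latent distribution $U_k$ in place of $\gamma_k$. In the excluded case, the lower bound still holds, and the upper bound holds with an extra factor $(\log 2K)^{1/p}$.
\end{theorem}

\begin{proof}[\bf Proof]
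The Gaussian distribution function, applied in each coordinate, is a $1$-Lipschitz map transporting $\gamma_k$ to $U_k$. So it suffices to prove the lower bounds for $\gamma_k$ and the upper bounds for $U_k$.

Proposition \ref{prop:lower} with two fixed points of $X$ gives the lower bound $cK^{-1/p}$. Now let $k<d$. Since $X$ has positive $d$-dimensional Hausdorff measure, for small $h$ it contains an $h$-separated set of $m\ge ch^{-d}\ge2$ points. Then $S_k(m)\ge ch^{-d/k}$. Take $h$ to be a small constant times $K^{-k/(d-k)}$. Then $hS_k(m)/K\ge c$, and Proposition \ref{prop:lower} gives the lower bound $cK^{-k/(d-k)}$.

For the upper bounds, let $X\subset\Phi([0,1]^d)$, where $\Phi$ is Lipschitz and extended to $\R^d$ by (F2). Every finitely supported measure on $X$ is the image under $\Phi$ of a measure on the cube. Composing a generator with $\Phi$ multiplies its Lipschitz constant and its error by at most $\Lip\Phi$. We may therefore assume $X=[0,1]^d$.

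Round the target to the grid of Lemma \ref{lem:grid} and apply Proposition \ref{prop:place}. The error is at most
\[
\sqrt d\,\delta+C(V/K)^{1/p}.
\]
If $(p+1)k\ge d$, choose $\delta\asymp1/K$. Then $V\le C$, or $V\le C\log 2K$ in the excluded case. If $(p+1)k<d$, choose $\delta\asymp K^{-k/(d-k)}$. Then $V/K\le C\delta^{p+1-d/k}/K\le C\delta^p$.
\end{proof}

\begin{corollary}[Wasserstein GANs]
Let $d\ge3$ and $K\ge1$. Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu\in\mathcal P([0,1]^d)$. Let the estimator $\widehat G$ minimize $W_1(G_\sharp\gamma_k,\mu_n)$, to within $1/n$, over all $K$-Lipschitz maps. Then
\[
\sup_\mu\ \E\,W_1(\widehat G_\sharp\gamma_k,\mu)\asymp n^{-1/d}+K^{-1/\max\{1,\,d/k-1\}} .
\]
In particular, the minimax rate $n^{-1/d}$ is attained if and only if $K\gtrsim\max\{n^{1/d},\,n^{1/k-1/d}\}$.
\end{corollary}

\begin{proof}[\bf Proof]
By the triangle inequality, the error is at most $e_1([0,1]^d;k,K)+2W_1(\mu_n,\mu)+1/n$. It is known that $\E W_1(\mu_n,\mu)\le Cn^{-1/d}$, and that every estimator has worst-case risk at least $cn^{-1/d}$ (see \cite{SP18}). The worst-case risk of $\widehat G$ is also at least $e_1([0,1]^d;k,K)$, because $\widehat G$ is $K$-Lipschitz. Apply Theorem \ref{thm:main}.
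\end{proof}

\section{Discussion and Conclusions}

We have determined the worst-case error of $K$-Lipschitz generators in every latent dimension, for $W_1$, $W_2$ and every other integer $p$. For non-integer $p$, a logarithmic gap remains in the single case $(p+1)k=d$. All our lower bounds on the Lipschitz constant of the generator come from isoperimetry in the latent space, so in the worst case this obstruction accounts for the full order of the error. On the unit ball, requiring invertibility costs only a constant factor.

The results concern all maps with a given Lipschitz constant, and they do not bound the size of a network realizing such a map. The constants in Theorem \ref{thm:main} depend on the dimensions, unlike those in Theorems \ref{thm:flow} and \ref{thm:mm}. We do not know whether $e_1(B^d;k,K)\le C\sqrt d/K$ holds with a universal constant already at $k=\lceil d/2\rceil$.

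\begin{thebibliography}{99}\small

\bibitem{BT18} B.~Bailey and M.~Telgarsky. Size-noise tradeoffs in generative networks. NeurIPS, 2018.

\bibitem{Beh19} J.~Behrmann, W.~Grathwohl, R.~T.~Q.~Chen, D.~Duvenaud and J.-H.~Jacobsen. Invertible residual networks. ICML, 2019.

\bibitem{Beh21} J.~Behrmann, P.~Vicol, K.-C.~Wang, R.~Grosse and J.-H.~Jacobsen. Understanding and mitigating exploding inverses in invertible neural networks. AISTATS, 2021.

\bibitem{Bre91} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.

\bibitem{CDM} G.~Carlier, A.~Delalande and Q.~M\'erigot. Quantitative stability of the pushforward operation by an optimal transport map. \emph{Found. Comput. Math.}, 2025.

\bibitem{CCK15} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 2015.

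\bibitem{Cor20} R.~Cornish, A.~L.~Caterini, G.~Deligiannidis and A.~Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. ICML, 2020. arXiv:1909.13833.

\bibitem{Iss23} T.~Issenhuth, U.~Tanielian, J.~Mary and D.~Picard. Unveiling the latent space geometry of push-forward generative models. ICML, 2023. arXiv:2207.10541.

\bibitem{KK13} S.~Kislyakov and N.~Kruglyak. \emph{Extremal Problems in Interpolation Theory, Whitney--Besicovitch Coverings, and Singular Integrals.} Birkh\"auser, 2013.

\bibitem{KC21} Z.~Kong and K.~Chaudhuri. Universal approximation of residual flows in maximum mean discrepancy. Preprint, 2021.

\bibitem{Led96} M.~Ledoux. Isoperimetry and Gaussian analysis. Lecture Notes in Math.\ 1648, Springer, 1996.

\bibitem{MN13} M.~Mendel and A.~Naor. Ultrametric skeletons. \emph{Proc. Natl. Acad. Sci. USA} 110, 2013.

\bibitem{MS23} D.~Mikulincer and Y.~Shenfeld. On the Lipschitz properties of transportation along heat flows. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2023.

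\bibitem{Mil80} S.~C.~Milne. Peano curves and smoothness of functions. \emph{Adv. Math.} 35, 1980.

\bibitem{Pat20} F.-P.~Paty, A.~d'Aspremont and M.~Cuturi. Regularity as regularization: smooth and strongly convex Brenier potentials in optimal transport. AISTATS, 2020.

\bibitem{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math.\ 1206, Springer, 1986.

\bibitem{Sal22} A.~Salmona, V.~de Bortoli, J.~Delon and A.~Desolneux. Can push-forward generative models fit multimodal distributions? NeurIPS, 2022. arXiv:2206.14476.

\bibitem{SP18} S.~Singh and B.~P\'oczos. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855, 2018.

\bibitem{Ste97} J.~M.~Steele. \emph{Probability Theory and Combinatorial Optimization.} SIAM, 1997.

\bibitem{STCKB} A.~St\'ephanovitch, U.~Tanielian, B.~Cadre, N.~Klutchnikoff and G.~Biau. Optimal 1-Wasserstein distance for WGANs. \emph{Bernoulli} 30, 2024. arXiv:2201.02824.

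\bibitem{Tal96} M.~Talagrand. Majorizing measures: the generic chaining. \emph{Ann. Probab.} 24, 1996.

\bibitem{Tam26} E.~Tam, Q.~Liu, B.~Engelhardt and R.~Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

\bibitem{Tan20} U.~Tanielian, T.~Issenhuth, E.~Dohmatob and J.~Mary. Learning disconnected manifolds: a no GAN's land. ICML, 2020.

\bibitem{Wan25} K.~Wang, H.~Niu, Y.~Wang and D.~Li. Deep generative models: complexity, dimensionality, and approximation. arXiv:2504.00820, 2025.

\bibitem{YLW22} Y.~Yang, Z.~Li and Y.~Wang. On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks} 145, 2022. arXiv:2101.12353.

\end{thebibliography}
\end{document}
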